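# A Short Proof of Adaptive Resilient Consensus Against Deception Attacks, After a Dead-Zone Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Yu, Wang and Yan on resilient consensus of uncertain second-order nonlinear agents. We show that the theorem is false for the printed controller: its boundedness claim fails in the original simulation example, and its consensus claim fails for a specially constructed admissible Nussbaum function. We then prove both claims after one change, a dead zone of arbitrary positive width in the update laws of the Nussbaum gains. The feedback formulas, the class of Nussbaum functions and the residual set are retained. So is the setting: a strongly connected graph, bounded disturbances, control coefficients of unknown constant sign, and multiplicative attack weights bounded above and away from zero, with bounded sensor-weight rates and a common output weight. The proof applies one elementary scalar lemma twice.

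**Index Terms:** Resilient consensus, deception attacks, Nussbaum functions, dead zone.

## I. Introduction

Consensus protocols for multiagent systems (MASs) depend on data that an adversary may alter. A multiplicative deception attack scales measurements and commands by unknown time-varying weights. It thereby creates new uncertainty and can reverse the sign of the feedback. Resilient consensus asks for bounded signals and approximate agreement in spite of both effects.

Two classical tools are relevant. Nussbaum gains [2] handle unknown signs, and are analyzed by integrating with respect to the gain [3]. They were combined with backstepping, one gain per step, in [4], and the conditions needed for time-varying coefficients are studied in [5]. Dead zones [6] prevent gain drift under disturbances. They underlie $\lambda$-tracking [7], [8] and the recent design [9] for coefficients of known sign. Funnel control [10] also treats unknown directions, with a different feedback.

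Yu, Wang and Yan [1] proposed a distributed backstepping controller with two Nussbaum gains and one error-scaling gain per agent. Their main result, [1, Theorem 2], asserts that all closed-loop signals are bounded and that the consensus errors enter an explicit set in finite time. Its proof relies on a quoted criterion for several Nussbaum gains with an additive constant, [1, Lemma 3]. That criterion is false on an infinite horizon. The closest earlier work on this issue is by Psillakis [11], who showed that such arguments need not give boundedness for all time and used a hysteretic dead zone with resetting as a remedy.

The contributions of this paper are as follows.

1. We show that [1, Theorem 2] itself is false, so it cannot be proved as printed (Theorem 3).
2. We prove both of its conclusions once a dead zone of any width $\delta>0$ is inserted in the Nussbaum update laws (Theorem 2). The printed controller is the case $\delta=0$. The hypotheses are those of [1], including a constant-sign condition used there tacitly.
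3. The proof is short and self-contained. It needs no criterion for several gains, no joint Lyapunov function, no Laplacian spectral estimate and no finite-time consensus theorem.

The dead zone and the backward, step-by-step order of the analysis are known ideas [4], [7], [8], [11]. The observation used here is that the damping already present in [1] puts both error equations in the same scalar form.

Section II gives the model and three lemmas. Section III presents the controller and its analysis. Section IV returns to the example of [1], and Section V concludes.

*Notations:* We write $(a)_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. The letter $C$ denotes positive constants that may change from line to line. They may depend on the design, the initial data, the plant parameters and the bounds in the assumptions, but not on time or on the interval of existence.

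## II. Problem Formulation

### A. System Model

For $i=1,\dots,N$, agent $i$ has state $x_i=[x_{i,1},x_{i,2}]^T\in\mathbb R^2$ and dynamics

$$
\begin{aligned}
\dot x_{i,1}&=\psi_{i,1}^T(x_{i,1})\vartheta_{i,1}+g_{i,1}(t)x_{i,2}+o_{i,1}(t),\\
\dot x_{i,2}&=\psi_{i,2}^T(x_i)\vartheta_{i,2}+g_{i,2}(t)\check u_i+o_{i,2}(t),\qquad y_i=x_{i,1}.
\end{aligned}\tag{1}
$$

For $r=1,2$, the function $\psi_{i,r}$ is smooth and known, and the constant vector $\vartheta_{i,r}$ is unknown. The functions $g_{i,r}$ and $o_{i,r}$ are unknown and piecewise continuous.

### B. Network Topology

Agent $i$ receives information from its set of neighbors $\mathbf N_i$ in a directed graph $\mathcal G$. Throughout, $\mathcal G$ is strongly connected.

### C. Attack Behavior

The controller measures $\check x_i=[\check x_{i,1},\check x_{i,2}]^T$ and issues the command $u_i$, where

$$
\check x_{i,1}=\varrho_o(t)y_i,\qquad \check x_{i,2}=\varrho_{si}(t)x_{i,2},\qquad \check u_i=\varrho_{ai}(t)u_i.\tag{2}
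$$

The weights are unknown, and $\varrho_o$ is common to all agents. The measured states satisfy

$$
\dot{\check x}_{i,1}=b_{i1}\check x_{i,2}+\Delta_{i1},\qquad \dot{\check x}_{i,2}=b_{i2}u_i+\Delta_{i2},\tag{3}
$$

with

$$
\begin{aligned}
b_{i1}&=g_{i,1}\varrho_o/\varrho_{si},&\Delta_{i1}&=\varrho_o(\psi_{i,1}^T\vartheta_{i,1}+o_{i,1})+\dot\varrho_o\varrho_o^{-1}\check x_{i,1},\\
b_{i2}&=g_{i,2}\varrho_{si}\varrho_{ai},&\Delta_{i2}&=\varrho_{si}(\psi_{i,2}^T\vartheta_{i,2}+o_{i,2})+\dot\varrho_{si}\varrho_{si}^{-1}\check x_{i,2}.
\end{aligned}
$$

### D. Control Objective

All closed-loop signals should be bounded, and after a finite time each $y_i-y_j$ should stay in an explicit, adjustable neighborhood of zero.

**Assumption 1.** Each $|g_{i,r}|$ lies between two positive constants.

**Assumption 2.** Each $o_{i,r}$ is bounded.

**Assumption 3.** The attack weights are measurable, and their absolute values lie between positive constants. In particular, $|\varrho_o|\ge\underline\varrho_o>0$ and $|\varrho_{si}|\ge\underline\varrho_s>0$. The weights $\varrho_o$ and $\varrho_{si}$ are Lipschitz.

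**Assumption 4.** Each $b_{ir}$ has a constant sign.

None of these bounds or signs is known to the controller.

**Remark 1.** Assumptions 1–3 are those of [1]. Assumption 4 is tacit there: it is the hypothesis $\mu_{il}\mu_{iu}>0$ of [1, Lemma 3], which is applied to the coefficients $b_{ir}$. It holds automatically when $g_{i,r}$ and $\varrho_{ai}$ are continuous.

The first lemma supplies the design functions, by a standard separation argument (cf. [12]).

**Lemma 1.** *There are smooth functions $\varphi_{i,1},\varphi_{i,2}$, depending only on $\psi_{i,1},\psi_{i,2}$, such that under Assumption 3*

$$
\|\psi_{i,1}(x_{i,1})\|\le C\varphi_{i,1}(\check x_{i,1}),\qquad \|\psi_{i,2}(x_i)\|\le C\varphi_{i,2}(\check x_i).\tag{4}
$$

*Proof:* Let $\psi$ be either function and $x$ its argument. Put $m(R)=1+\max_{\|x\|\le R}\|\psi(x)\|$ and $\kappa=1/\min\{\underline\varrho_o,\underline\varrho_s\}$. Since $\|x\|\le\kappa\|\check x\|\le\max\{\kappa^2,\|\check x\|^2\}$, we have $\|\psi(x)\|\le m(\kappa^2)\,m(\|\check x\|^2)$. Take any smooth majorant of the continuous function $m(\|\check x\|^2)$. ∎

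Fix any smooth functions satisfying (4). Assumptions 2 and 3 then give

$$
|\Delta_{ir}|\le C\sqrt{P_{ir}},\qquad P_{ir}\triangleq1+\check x_{i,r}^2+\varphi_{i,r}^2.\tag{5}
$$

The second lemma is a form of Barbalat's lemma.

**Lemma 2.** *Let $f:[0,\infty)\to\mathbb R$ be bounded, with $\dot f$ uniformly continuous. If $t_n\to\infty$ and $f(t_n)\to\limsup_{t\to\infty}f(t)$, then $\dot f(t_n)\to0$. In particular, $\dot f\to0$ if $f$ converges.*

*Proof:* Otherwise there are $\eta,h>0$ such that $|\dot f|\ge\eta$ on $[t_n-h,t_n+h]$ for infinitely many $n$. For these $n$, one of the values $f(t_n\pm h)$ is at least $f(t_n)+\eta h$. This contradicts $f(t_n)\to\limsup f$. ∎

We use the same class of Nussbaum functions as [1].

**Definition 1** ([1], cf. [5])**.** For $\mathcal N\in C^1(\mathbb R)$, let $I_\pm(w)=\int_0^w(\pm\mathcal N(\nu))_+\,d\nu$. Then $\mathcal N$ is an *$\mathcal N$-function* if

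$$
\liminf_{w\to\infty}\frac{w+I_-(w)}{I_+(w)}=\liminf_{w\to\infty}\frac{w+I_+(w)}{I_-(w)}=0.\tag{6}
$$

The last lemma is our only stability criterion. Its proof adapts the classical argument of [3], [7].

**Lemma 3.** *Let $\mathcal N$ be an $\mathcal N$-function, $\delta>0$ and $0<T\le\infty$. Let $A(t)>0$, and let $b(t)$ have constant sign, with $0<\underline b\le|b|\le\bar b$. If $z$ and $F$ are locally absolutely continuous on $[0,T)$ and*

$$
|\dot z-bA\,\mathcal N(F)z|\le CA(1+|z|),\qquad \dot F=A(z^2-\delta)_+,\tag{7}
$$

*then $z$ and $F$ are bounded, with bounds independent of $A$ and $T$.*

*Proof:* Replacing $(b,\mathcal N)$ by $(-b,-\mathcal N)$ if necessary, assume $b>0$. Put $K=C(1+\delta^{-1/2})$ and

$$
W(z)=\int_0^{|z|}\frac{(\sigma^2-\delta)_+}{\sigma}\,d\sigma,\qquad G(w)=Kw+\bar bI_+(w)-\underline bI_-(w).
$$

Both functions are $C^1$. Where $z^2>\delta$, (7) gives

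$$
\frac{d}{dt}W(z)=\frac{\dot z}{Az}\,\dot F\le\big(b\,\mathcal N(F)+K\big)\dot F\le\frac{d}{dt}G(F).
$$

Where $z^2\le\delta$, both derivatives vanish. Hence

$$
0\le W(z(t))\le W(z(0))+G(F(t))-G(F(0)).\tag{8}
$$

By the second condition in (6), $\liminf_{w\to\infty}G(w)=-\infty$. Choose $w^*>F(0)$ with $G(w^*)<G(F(0))-W(z(0))$. By (8), the continuous nondecreasing function $F$ never reaches $w^*$, so it is bounded. Then (8) bounds $W(z)$, and $W(z)\to\infty$ as $|z|\to\infty$. ∎

## III. Design of Distributed Adaptive Resilient Controllers

### A. Distributed Reference Systems

As in [1], agent $i$ generates a reference $s_i$ by

$$
\dot s_i=-k|\varpi_i|^\alpha\operatorname{sign}(\varpi_i),\qquad \varpi_i=\sum_{j\in\mathbf N_i}(s_i-s_j),\tag{9}
$$

with $k>0$ and $0<\alpha<1$. Only asymptotic agreement will be needed. It follows from the maximum principle familiar in consensus theory (cf. [13]).

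**Theorem 1.** *If $\mathcal G$ is strongly connected, then every maximal solution of (9) exists on $[0,\infty)$, has $s_i$ and $\dot s_i$ bounded, and satisfies $s_i-s_j\to0$ for all $i,j$.*

*Proof:* An index attaining $\max_is_i$ has $\varpi_i\ge0$, hence $\dot s_i\le0$. So $\max_is_i$ is nonincreasing, and likewise $\min_is_i$ is nondecreasing. Thus $s=[s_1,\dots,s_N]^T$ is bounded and exists for all time. By (9), $\dot s$ is bounded and uniformly continuous.

Let $s^*=\lim_{t\to\infty}\max_is_i(t)$, and let $p=\lim s(t_n)$, with $t_n\to\infty$, be any limit point. Then $\max_ip_i=s^*$. If $p_i=s^*$, Lemma 2 gives $\dot s_i(t_n)\to0$, so $\sum_{j\in\mathbf N_i}(s^*-p_j)=0$. Every term is nonnegative, so $p_j=s^*$ for all $j\in\mathbf N_i$. By strong connectivity all entries of $p$ equal $s^*$. Hence every $s_i$ tends to $s^*$. ∎

### B. Distributed Resilient Controllers

We omit the index $i$ when only one agent is involved. Each agent has design parameters $c_1,c_2,\gamma,\epsilon>0$ and $0<\varsigma<1$. Table I gives its controller, in which $\upsilon$ is the virtual control.

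**TABLE I. Controller of one agent**

| Component | Definition |
|---|---|
| Errors | $e=\check x_1-s,\quad z_1=Le,\quad z_2=\check x_2-\upsilon$ |
| Controls | $\upsilon=\mathcal N(F_1)A_1e,\quad u=\mathcal N(F_2)A_2z_2$ |
| Scaling gain | $\dot L=\gamma(e^2-\varsigma\epsilon^2)_+,\quad L(0)\ge1$ |
| Nussbaum gains | $\dot F_r=A_r(z_r^2-\delta)_+,\quad r=1,2$ |

The damping coefficients are

$$
A_1=c_1+\frac{L^2(P_1+1)}4+\frac{\gamma(e^2+\epsilon^2)}L,\qquad A_2=c_2+\Phi+\frac{Lz_1^2}4,\tag{10}
$$

$$
\Phi=\frac{P_2}4+\upsilon_{\check x_1}^2\frac{P_1+\check x_2^2}4+\upsilon_s^2+(\upsilon_L\dot L)^2+(\upsilon_{F_1}\dot F_1)^2.\tag{11}
$$

Subscripts on $\upsilon$ denote partial derivatives of the $C^1$ function $\upsilon(\check x_1,s,L,F_1)$. In (11), $\dot L$ and $\dot F_1$ stand for their expressions in Table I. Note that $L\ge1$, $P_r\ge1$ and $\Phi\ge1/4$.

**Remark 2.** For $\delta=0$, these are exactly equations (13), (14), (20), (21), (25), (27) and (28) of [1], with common factors collected. The only change is that $z_r^2$ becomes $(z_r^2-\delta)_+$ in the law for $F_r$.

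### C. Stability Analysis

**Theorem 2.** *Let the MAS (1) be subject to the attacks (2), with $\mathcal G$ strongly connected and Assumptions 1–4 in force. Apply (9) and Table I with any $\mathcal N$-function and any $\delta>0$. For all initial data with $L_i(0)\ge1$, every maximal solution exists on $[0,\infty)$, and:*

*(i) all closed-loop signals, including the adaptive gains, are uniformly bounded;*

*(ii) there is a finite $T_s$ such that*

$$
|y_i(t)-y_j(t)|\le2\rho\bar\epsilon\qquad\text{for all } i,j \text{ and all } t\ge T_s,
$$

*where $\rho=\underline\varrho_o^{-1}$ and $\bar\epsilon=\max_i\epsilon_i$ can be chosen arbitrarily small.*

*Proof:* On the domain where all $L_i>0$, the closed-loop vector field is continuous in the state, measurable in time and locally bounded. Thus Carathéodory solutions exist. Take a maximal one, defined on $[0,T)$, and fix an agent. By Theorem 1, $|s|+|\dot s|\le C$. By Assumptions 1, 3 and 4, both $b_1$ and $b_2$ meet the requirements of Lemma 3.

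*Step 1: $z_2$ and $F_2$ are bounded.* By (3) and the chain rule,

$$
\dot z_2-b_2A_2\mathcal N(F_2)z_2=\Delta_2-\upsilon_{\check x_1}(b_1\check x_2+\Delta_1)-\upsilon_s\dot s-\upsilon_L\dot L-\upsilon_{F_1}\dot F_1.\tag{12}
$$

By (5), each of the five terms on the right is bounded in absolute value by $C$ times the square root of the corresponding term of (11). Since $\sqrt\Phi\le2\Phi\le2A_2$, the right side is bounded by $CA_2$. Lemma 3 applies.

*Step 2: $z_1$ and $F_1$ are bounded.* Using $\check x_2=z_2+\upsilon$ and $L\upsilon=A_1\mathcal N(F_1)z_1$, we get

$$
\dot z_1-b_1A_1\mathcal N(F_1)z_1=\dot Le+L(b_1z_2+\Delta_1-\dot s).\tag{13}
$$

By (10), $|\dot Le|\le\gamma e^2|z_1|/L\le A_1|z_1|$. By Step 1 and (5), the last term is bounded by $CL\sqrt{P_1}\le CL^2P_1\le4CA_1$. Lemma 3 applies again.

*Step 3: the other signals are bounded.* Let $|z_1|\le M$. Whenever $L\ge M/(\sqrt\varsigma\,\epsilon)$, we have $e^2\le\varsigma\epsilon^2$ and so $\dot L=0$. Therefore

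$$
1\le L\le\max\{L(0),\,M/(\sqrt\varsigma\,\epsilon)\}.
$$

Now $e=z_1/L$, $\check x_1=e+s$, $\upsilon$, $\check x_2=z_2+\upsilon$ and $u$ are bounded in turn, each being a continuous function of signals already confined to compact sets. Assumption 3 bounds $x$ and $\check u$. This holds for every agent, so $T=\infty$ and (i) follows.

*Step 4: consensus.* By (3) and (i), $\dot e$ is bounded, so $\dot L$ is uniformly continuous. Since $L$ is monotone and bounded, Lemma 2 gives $\dot L\to0$. This says that $\limsup_{t\to\infty}|e_i|\le\sqrt{\varsigma_i}\,\epsilon_i$ for each $i$. Finally, $\varrho_o(y_i-y_j)=e_i-e_j+s_i-s_j$, so Theorem 1 yields

$$
\limsup_{t\to\infty}|y_i-y_j|\le\rho\big(\sqrt{\varsigma_i}\,\epsilon_i+\sqrt{\varsigma_j}\,\epsilon_j\big)<2\rho\bar\epsilon.\tag{14}
$$

The last inequality is strict and there are finitely many pairs, which proves (ii). ∎

**Remark 3.** Two facts shorten the analysis. First, Step 1 needs no bound on $z_1$, $L$ or $F_1$. The two Nussbaum gains therefore never enter a common Lyapunov inequality, and no cross term has to be cancelled. In particular, the term $Lz_1^2/4$ in (10) could be dropped. (The cancellation in [1, (29)] would require $L^2$ in place of $L$ there.) Second, the slack $\varsigma_i<1$ in (14) turns asymptotic agreement into finite-time entry. This removes the need for the spectral inequality and the finite-time estimate of [1, Lemma 1 and Theorem 1]. As in [1], no formula for $T_s$ is obtained.

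### D. A Further Discussion of the Dead Zone

The criterion [1, Lemma 3] asserts that a function $V\ge0$ and nondecreasing gains $F_r$ are bounded whenever

$$
\dot V\le-JV+K+\sum\nolimits_r\big[1+\mu_r(t)\mathcal N(F_r)\big]\dot F_r,
$$

where $J,K>0$ and each $\mu_r$ ranges in a compact interval not containing zero. Take one gain, $V\equiv0$, $\mu\equiv K=1$ and $\dot F=1/(1+|\mathcal N(F)|)$. The inequality holds, yet $F\to\infty$.

The next result shows that no other argument can fill this gap.

**Theorem 3.** *Let $\delta=0$, so that Table I is the controller of [1], and let Assumptions 1–4 hold.*

*(i) Suppose that some agent has $\psi_{i,2}(\cdot,0)\equiv0$ and that $\int_t^{t+\pi}o_{i,2}(\tau)\,d\tau$ does not tend to zero. Then, for every $\mathcal N$-function and all design parameters, no solution has all its signals, including the Nussbaum gains, bounded on $[0,\infty)$.*

*(ii) Suppose that $N\ge2$, $\psi_{i,r}\equiv0$, and all $g_{i,r}$ and attack weights equal $1$. For any design parameters there are an $\mathcal N$-function, smooth disturbances with $|o_{i,r}|\le2$, and a solution with $\limsup_{t\to\infty}|y_1-y_2|=\infty$.*

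*Proof:* See the Appendix.

Thus both conclusions of [1, Theorem 2] fail as stated. Part (ii) uses an $\mathcal N$-function built for the purpose. We do not decide whether the consensus conclusion alone holds at $\delta=0$ for the particular functions listed in [1, Theorem 3].

## IV. The Simulation Example Revisited

In [1, Section IV], agent 1 has $\psi_{1,2}=x_{1,1}x_{1,2}$ and $o_{1,2}=0.4\sin t$. Hence $\psi_{1,2}(\cdot,0)\equiv0$ and

$$
\int_t^{t+\pi}o_{1,2}(\tau)\,d\tau=0.8\cos t.
$$

The example satisfies Assumptions 1–4. By Theorem 3(i), its closed-loop signals cannot all be bounded on $[0,\infty)$, which a finite-horizon simulation need not reveal. With any $\delta>0$, Theorem 2 gives boundedness and the residual set claimed in [1].

## V. Conclusion

The resilient consensus theorem of [1] is false for the printed update laws. Under strong connectivity and Assumptions 1–4, both of its conclusions hold once the Nussbaum gains have a dead zone of any positive width. One scalar lemma bounds the second backstepping error and then the first, and the scaling gain converts these bounds into the stated consensus accuracy.

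## Appendix: Proof of Theorem 3

*(i)* Suppose that all signals are bounded, and consider the agent in question. Since $\dot F_r=A_rz_r^2\ge c_rz_r^2$, we have $\int_0^\infty z_r^2\,dt<\infty$. The identities (12) and (13) also hold for $\delta=0$ and show that $\dot z_r$ is bounded. Lemma 2, applied to $\int_0^tz_r^2\,d\tau$, gives $z_r\to0$ for $r=1,2$.

By Table I, $\upsilon\to0$ and $u\to0$. Hence $x_2=(z_2+\upsilon)/\varrho_s\to0$. Since $x_1$ is bounded and $\psi_2(\cdot,0)\equiv0$, also $\psi_2(x)\to0$. Thus $\dot x_2-o_2\to0$ by (1), and

$$
\int_t^{t+\pi}o_2\,d\tau=x_2(t+\pi)-x_2(t)-\int_t^{t+\pi}(\dot x_2-o_2)\,d\tau\to0,
$$

a contradiction.

*(ii)* Take all references identically zero. Agents $2,\dots,N$ stay at the origin with zero disturbances. For agent 1 we prescribe smooth functions $x_1>0$ and $x_2$, with $|\dot x_1|,|x_2|,|\dot x_2|\le1$ and $x_2=0$ near $t=0$.

Set $F_1(0)=0$. Since $e=x_1$, the functions $L$, $A_1$ and $F_1$ are determined by $x_1$, without reference to $\mathcal N$. They are $C^1$, and $\dot F_1=A_1L^2x_1^2>0$. We can therefore define a $C^1$ function $\mathcal N$ on the range of $F_1$ by

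$$
\mathcal N(F_1(t))=\frac{x_2(t)}{A_1(t)x_1(t)}.\tag{A.1}
$$

Then $\upsilon=x_2$, so $z_2=0$, $u=0$ and $F_2$ is constant. The prescribed functions solve (1) with $o_1=\dot x_1-x_2$ and $o_2=\dot x_2$, both bounded by $2$.

It remains to choose the trajectory so that $x_1$ is unbounded and (6) holds. We proceed in stages $n=1,2,\dots$, making every transition smooth and slow enough to respect the derivative bounds. Stage $n$ has three parts.

1. Bring $x_1$ to a value at least $n$.
2. Lower $x_1$ below $\sqrt\varsigma\,\epsilon$, which freezes $L$. Lower it further, keeping it positive, until $A_1x_1\le1/n$. This is possible because $A_1$ stays bounded as $x_1\to0$ with $L$ fixed.
3. Move $x_2$ to $(-1)^n$, and then hold $x_1$ and $x_2$ constant.

During the hold, $w=F_1(t)$ grows at a constant positive rate, and $\mathcal N(w)=(-1)^n\kappa_n$ for a constant $\kappa_n\ge n$. As the hold is prolonged, the first quotient in (6) tends to $1/\kappa_n$ if $n$ is even, and the second does so if $n$ is odd. End the stage once that quotient is at most $2/n$ and both $t$ and $w$ exceed $n$.

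The trajectory is then defined for all $t\ge0$, the range of $F_1$ is $[0,\infty)$, and (6) holds. Since $\mathcal N$ vanishes near zero, its odd extension to $\mathbb R$ is $C^1$, and so is an $\mathcal N$-function. Finally, $y_1-y_2=x_1$ is at least $n$ at some time in stage $n$. ∎
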